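\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[ruled,lined]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\wb}{\bar{\mathbf{w}}}
\newcommand{\wh}{\hat{\mathbf{w}}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\allowdisplaybreaks[2]

\begin{document}

\title{Sharp Limits on the Gain from Coding and Asynchrony for Gaussian Linear Regression with Stragglers}
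\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A master fits a linear model with the help of $n$ workers that have iid response times. It can use the fastest $k$ uncoded responses in each round, or it can turn to redundancy, coding and asynchronous updates. We determine how much these tools can gain for isotropic Gaussian data with $m$ samples in dimension $d$, as $m/d\to\delta$. Our lower bounds allow adaptive linear codes on the data rows, arbitrary scheduling and arbitrary processing at the master. A job consists of a whole number of shard-sized tasks, and its duration scales with that number.

Suppose that the noise vanishes, $\delta>1$, $n\to\infty$ after $d\to\infty$, and jobs have $o(n)$ tasks. Then, for every response-time distribution, no such protocol has more than twice the exponential convergence rate of uncoded, synchronous fastest-$k$ with a suitable linear update. The constant $2$ is best possible, and the gain tends to $1$ as $\delta\to\infty$. With up to $n$ tasks per job, the gain is at most $e$. For exponential response times and any noise level, we find in the same limit the optimal error at every instant, with and without redundancy. There, replication is optimal among all row codes. We also prove that a given list of values of $k$ is best used in increasing order.
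\end{abstract}

\section{Introduction}
A master has a data matrix $X\in\R^{m\times d}$ and labels $\by\in\R^m$, and delegates to $n$ workers the computations needed to fit a linear model. The rows are split into $n$ shards $(X_i,\by_i)$ of $s=m/n$ rows each. Given a model $\bw$, a worker that holds shard $i$ returns the partial gradient
\begin{equation}\label{eq:grad}
\nabla_i(\bw)=\tfrac1d X_i^T(X_i\bw-\by_i)
\end{equation}
after a random time. A round that waits for every worker is as slow as its worst straggler.

The simplest remedy is \emph{fastest-$k$}. In each round, worker $i$ works on shard $i$, and the master uses the first $k$ responses and cancels the others. Kas Hanna, Bitar, Parag, Dasari and El Rouayheb~\cite{KH} asked how $k$ should vary so that the error is as small as possible at every instant of wall-clock time. They optimized an upper bound for stochastic gradient descent (SGD), which led them to increase $k$ over time, and they pointed out that this bound may be loose.

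An upper bound for one algorithm leaves two questions open. What is the smallest error that can be reached by time $t$? How much is lost by keeping the data uncoded and the rounds synchronous? We study both for linear regression, the task in the experiments of~\cite{KH}. We take high-dimensional Gaussian features, which makes it possible to obtain exact constants.

\subsection{Related work}
\subsubsection{Distributed methods}
Fastest-$k$ SGD and its asynchronous variants are studied in~\cite{Chen,Dutta,KH}. Redundancy is used in gradient coding~\cite{Tandon}, coded matrix multiplication~\cite{Lee} and encoded optimization~\cite{Karakus}. These works analyze particular update rules, or the cost of recovering one gradient or product. They do not bound the learning error of all coded protocols at a given time.

Worst-case time complexities for stochastic gradient oracles are known up to constant or logarithmic factors~\cite{TR,Tyurin}. Closest in spirit to our main theorem, Begunov and Tyurin~\cite{BT} show that synchronous SGD is within logarithmic factors of optimal in several regimes, including some with random computation times. Those oracle models do not include coding of the data.

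\subsubsection{Single-node methods and message passing}
Pedregosa and Scieur~\cite{PS} found average-case optimal full-gradient methods for random least squares. Celentano, Montanari and Wu~\cite{CMW}, and then Montanari and Wu~\cite{MW}, proved that Bayes approximate message passing (AMP) is optimal among first-order methods with Lipschitz updates that multiply by the whole matrix at each step. For full rounds, our recursion~\eqref{eq:P} is their state evolution for a Gaussian prior.

AMP with partial updates was studied by \c{C}akmak and Opper~\cite{CO} and, with stragglers as motivation, by Rossetti, Nazer and Reeves~\cite{RNR}. The latter derive its state evolution for spiked matrices and observe that round-robin updates can save computation. Our algorithm is a partial-update AMP of this kind, and we analyze it by the Gaussian conditioning method of~\cite{Bolt,BM}. What is new here is the converse for coded protocols and the optimization over scheduling policies.

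\subsection{Our contributions}
All results concern the Gaussian model and the protocols of Section~\ref{sec:prelim}. We first show that, for any code on the rows, the error is bounded below by a scalar recursion that depends only on the order in which tasks start and finish (Lemma~\ref{lem:conv}).

Our main result, Theorem~\ref{thm:main}, bounds this recursion over all policies and all response-time distributions. With vanishing noise, $\delta>1$, many workers and $o(n)$ tasks per job, coding and asynchrony together multiply the convergence rate of fastest-$k$ by less than $2$. No smaller universal constant is valid.

For exponential response times, Theorem~\ref{thm:exp} gives the exact many-worker error-runtime curves, and protocols that attain them at every instant. Theorem~\ref{thm:order} justifies increasing $k$, as proposed in~\cite{KH}, in terms of the optimal error itself. In all of these results, fastest-$k$ is run with the update of Section~\ref{sec:alg} in place of the SGD step.

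\section{Preliminaries}\label{sec:prelim}
\emph{Data.} The entries of $X$ are iid $\mathcal N(0,1)$, and
\[
\by=X\wb+\sigma_d\bz,\qquad \wb\sim\mathcal N(0,I/d),\quad \bz\sim\mathcal N(0,I),
\]
with $X,\wb,\bz$ independent. As $d\to\infty$, we assume $m/d\to\delta\in(0,\infty)$ and $0<\sigma_d\to\sigma\in[0,\infty)$. Thus $\sigma=0$ means vanishing noise. We write
\[
\alpha=\delta/n,\qquad \gamma=\delta-1,\qquad \varphi(P)=\frac{P}{1+\sigma^2P}.
\]
On $[0,\infty)$, the function $\varphi$ is increasing, concave and $1$-Lipschitz.

The \emph{error} of an estimate $\wh$ is its excess prediction risk $\|\wh-\wb\|^2$. The posterior mean $\bw^\star$ given all the data minimizes a ridge loss, and $\E\|\wh-\wb\|^2=\E\|\wh-\bw^\star\|^2+\E\|\bw^\star-\wb\|^2$. So minimizing the expected error also minimizes the expected squared distance to this minimizer.

\emph{Protocols.} A \emph{task} is a pair $(G,\bq)$ of an encoding matrix $G\in\R^{s\times m}$ and a model $\bq\in\R^d$. A \emph{job} of \emph{load} $\rho\in\{1,\dots,n\}$ consists of $\rho$ tasks. It takes time $\rho T$, where $T$ is drawn independently for each job from a distribution function $F$ on $(0,\infty)$. A worker runs one job at a time. The master may start and cancel jobs at any moment, finitely often in bounded time. A cancelled job returns nothing. Ties are ordered at random.

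When a job finishes, its tasks are completed one after another at that instant. For each of them the master receives $G\by$ and $GX\bq$. It may then request, adaptively and at no cost, up to $b$ products $X^T\bu$, where $\bu$ is in the span of the rows of the matrices $G$ completed so far. Here $b\ge1$ is any constant independent of $d$. The master then updates its estimate.

The master has no other access to the data. Its decisions are arbitrary measurable functions of its observations and private randomness. Storage, encoding, communication and computation at the master are free. This model includes asynchronous SGD on shards, gradient coding and row-encoded least squares with whole-number loads.

A protocol is \emph{plain} if every $G$ selects one shard, and completed tasks on the same shard never overlap in time. It is \emph{uncoded} if worker $i$ only receives single tasks on shard $i$. Uncoded protocols, such as fastest-$k$, are plain. So is \emph{cyclic replication}: all workers get the same shard, the first response is used, the others are cancelled, and the master moves to the next shard in cyclic order.

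\emph{Limits.} Let $\wh_j$ be the estimate after $j$ completed tasks and $\err_j$ its error. Let $J(t)$ be the number of tasks completed by time $t$, and $\err(t)=\err_{J(t)}$. Protocols may depend on $d$ and $n$. The \emph{many-worker limit} is $d\to\infty$ followed by $n\to\infty$, and \emph{whp} means with probability tending to one in this limit. A protocol \emph{achieves rate $c$} if there is a constant $C$ such that, for every fixed $t$, $\err(t)\le Ce^{-ct}$ whp.

\section{Theoretical Analysis}
This section states the results. All proofs are in the appendices.

Number the completed tasks in order of completion. Let $a_l<l$ be the number of tasks that had been completed when task $l$ was issued. We define a set $\cL_j\subseteq\{1,\dots,j\}$ of \emph{latest} tasks. For a plain protocol, it contains the last completed task on each shard that has one. For any other protocol, it contains $\min\{j,n\}$ tasks with the largest values of $a_l$. The \emph{precision} is
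\begin{equation}\label{eq:P}
P_0=1,\qquad P_j=1+\alpha\sum_{l\in\cL_j}\varphi(P_{a_l}).
\end{equation}
By induction, $P_j$ is nondecreasing. We write $P(t)=P_{J(t)}$.

\begin{lemma}[Error vs.\ schedule]\label{lem:conv}
Fix $n$, $N$ and $\epsilon>0$. For every protocol, with probability tending to one as $d\to\infty$,
\[
\err_j\ge(1-\epsilon)/P_j
\]
for all $j\le N$ such that at least $j$ tasks are completed.
\end{lemma}

Thus the value of a task is limited by the precision at the time it was issued, and at most $n$ tasks count, however they are encoded. The lemma allows both the code and the schedule to depend on the observed data. It reduces our questions to a scheduling problem.

\begin{theorem}[Gain from coding and asynchrony]\label{thm:main}
Let $\sigma=0$ and $\delta>1$, and suppose that
\begin{equation}\label{eq:r}
r=\sup_{\tau>0}\frac{\ln(1+\gamma F(\tau))}{\tau}
\end{equation}
is finite. Let $\kappa=\kappa(\delta)$ be the solution of
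\begin{equation}\label{eq:kappa}
\delta\int_0^1\min\{e^{\gamma x},\delta\}^{-\kappa}\,dx=1 .
\end{equation}
Then $1<\kappa<2$, $\kappa\to1$ as $\delta\to\infty$, and the following hold.
\begin{enumerate}
\item[(a)] For every $c\in(0,r)$ there is $p\in(0,1)$ such that fastest-$\lceil pn\rceil$ with Algorithm~\ref{alg} achieves rate $c$.
\item[(b)] For every protocol whose loads are $o(n)$, and every $t$,
\[
\err(t)\ge\frac{\gamma}{3\delta^2}\,e^{-\kappa rt}\quad\text{whp}.
\]
\item[(c)] For every $n$, every protocol, and all $t,\xi>0$,
\[
\limsup_{d\to\infty}\Pr\big[\err(t)\le\xi\gamma\delta^{-e}\exp(-ert)\big]\le\xi .
\]
In particular, no protocol achieves a rate above $er$.
\item[(d)] For exponential response times, no uncoded protocol achieves a rate above $r$. The best rate over all protocols is achieved by cyclic replication, and its ratio to $r$ tends to $2$ as $\delta\downarrow1$.
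\end{enumerate}
\end{theorem}

If $r=\infty$, the proof of (a) shows that fastest-$k$ achieves every rate. No tail or regularity condition on $F$ is needed.

Part (b) rests on a comparison of two effects. A job that has been running for a while may be close to finishing, which is a reason to keep it. But its model is also stale. The value of $r$ limits the first effect, and inequality~\eqref{eq:key} shows that the second cancels it.

For exponential response times we can determine the whole error curve.

\begin{theorem}[Optimal error at every instant]\label{thm:exp}
Let $F(\tau)=1-e^{-\tau}$, $\delta>0$ and $\sigma\ge0$. Define $Q_u$ and $Q_c$ by
\begin{align}
Q_u'&=1-Q_u+\delta\varphi(Q_u),\qquad Q_u(0)=1,\label{eq:Qu}\\
Q_c(t)&=1+\delta\int_{(t-1)_+}^t\varphi(Q_c(u))\,du.\label{eq:Qc}
\end{align}
For every $n$ and $t$, $\liminf_{d\to\infty}\E\,\err(t)$ is at least $1/Q_u(t)$ for every uncoded protocol, and at least $1/Q_c(t)$ for every protocol.

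In the many-worker limit, for every $t$, the error of Algorithm~\ref{alg} converges in probability and in mean to $1/Q_u(t)$ under fastest-$1$, and to $1/Q_c(t)$ under cyclic replication.
\end{theorem}

Neither protocol needs to know the deadline. For other distributions, waiting for more responses can pay off. We then ask in which order different values of $k$ should be used. Let
\[
S_p(P)=P+p\,\big(1-P+\delta\varphi(P)\big).
\]
This is one Euler step of size $p$ for~\eqref{eq:Qu}.

\begin{theorem}[Increasing $k$ is optimal]\label{thm:order}
Let $F$, $\delta>0$ and $\sigma\ge0$ be arbitrary. Run $L$ rounds of fastest-$k$ with values $k_1,\dots,k_L$ fixed in advance, where $k_i/n\to p_i\in(0,1]$. In the many-worker limit, the smallest expected final error over all update rules is
\[
1\big/\,(S_{p_L}\circ\dots\circ S_{p_1})(1),
\]
and Algorithm~\ref{alg} attains it. Among all orderings of $p_1,\dots,p_L$, the nondecreasing one minimizes this error. It is the only minimizer if $\sigma>0$.
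\end{theorem}

Reordering the rounds does not change the distribution of their total duration, so this improvement costs no time.

\begin{example}[Exponential response times, vanishing noise]\label{ex}
Let $F(\tau)=1-e^{-\tau}$, $\sigma=0$ and $\delta>1$. The optimal uncoded error is
\[
\frac1{Q_u(t)}=\frac{\delta-1}{\delta e^{(\delta-1)t}-1},
\]
and $r=\delta-1$. The proof of Theorem~\ref{thm:main}(d) shows that the best rate over all protocols is the positive root $r_c$ of
\begin{equation}\label{eq:rc}
r_c=\delta(1-e^{-r_c}).
\end{equation}
Since $r_c<\delta$, unlimited redundancy adds less than $1$ to the rate.
\end{example}

\section{Fastest-$k$ Message Passing Algorithm}\label{sec:alg}
Algorithm~\ref{alg} is the update rule used in all our achievability results. The workers compute only the ordinary partial gradients~\eqref{eq:grad}. The master keeps two vectors per shard, and it weights each response according to the precision at the time the task was issued. With running sums, an update takes $O(d)$ operations.

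\begin{algorithm}[h]
\small
\SetKwInOut{Input}{input}
\Input{$\alpha$, $\sigma$, and a plain scheduling rule}
$\bw\gets0$, $P\gets1$\;
$\bg_i\gets0$, $\bv_i\gets0$, $\lambda_i\gets0$ for $i=1,\dots,n$\;
Issue each task with the current $\bw$, and record $(\bw',P')=(\bw,P)$ for that task\;
\ForEach{response $\nabla_i(\bw')$, with record $(\bw',P')$}{
$\bg_i\gets\big(\bg_i-P'\nabla_i(\bw')\big)/(1+\sigma^2P')$\;
$\lambda_i\gets\alpha\varphi(P')$\;
$\bv_i\gets\bg_i+\lambda_i\bw'$\;
$P\gets1+\sum_{i'}\lambda_{i'}$\;
$\bw\gets P^{-1}\sum_{i'}\bv_{i'}$\;
Report the projection of $\bw$ on the ball of radius $2$\;
}
\caption{Message passing at the master}\label{alg}
\end{algorithm}

The variable $P$ follows~\eqref{eq:P}. The projection serves only to make the errors uniformly integrable, so that convergence in probability implies convergence in mean.

\begin{lemma}[Error of Algorithm~\ref{alg}]\label{lem:ach}
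Fix $n$ and a plain schedule that depends on neither the data nor $d$. For every $j$, $\err_j-1/P_j\to0$ in probability as $d\to\infty$.
\end{lemma}

\section{Numerical Comparison}
Table~\ref{tab} evaluates~\eqref{eq:kappa} and~\eqref{eq:rc}. Its entries are values of the limiting formulas, not simulation results. The experiments in~\cite{KH} have $m/d=20$. At that ratio, in our model with vanishing noise, coding and asynchrony raise the rate by about $5\%$ for exponential response times. With loads $o(n)$, they raise it by less than $40\%$ for every distribution.

\begin{table}[h]
\centering
\caption{Gain in rate over fastest-$k$ (many workers, $\sigma=0$).}\label{tab}
\begin{tabular}{lccc}
\toprule
$\delta$ & $1.1$ & $2$ & $20$\\
\midrule
Exponential $F$ (exact gain, rounded) & $1.94$ & $1.59$ & $1.05$\\
Any $F$, loads $o(n)$ (upper bound) & $1.95$ & $1.71$ & $1.40$\\
\bottomrule
\end{tabular}
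\end{table}

These conclusions rely on Gaussian data and on response times that are drawn afresh for each job. They do not cover persistent stragglers, tasks smaller than one shard, or schemes that split the work by features.

\appendices

\section{Proof of Lemma~\ref{lem:conv}}
Condition on the response times and the private randomness. The protocol is then a deterministic sequence of adaptively chosen linear measurements of $(X,\by)$.

\emph{Step 1: the known directions.}
Let $\mathcal H_j$ be everything received up to and including the requests that follow task $j$. It determines the actions of the master until the next completion. In particular, it determines the at most $n^2$ tasks in progress just before that completion, if there is one. Let $\cK_j\subseteq\R^d$ be spanned by
\begin{itemize}
\item the estimates $\wh_0,\dots,\wh_j$;
\item the products $X^T\bu$ in $\mathcal H_j$;
\item the models of the tasks in progress just before each of the completions $1,\dots,j+1$.
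\end{itemize}
These spaces increase with $j$, $\cK_j$ is determined by $\mathcal H_j$, and $\dim\cK_j\le(j+1)(n^2+b+1)$. The model of task $l$ satisfies
\begin{equation}\label{eq:causal}
\bq_l\in\cK_{a_l}.
\end{equation}
Let $\Pi_j$ be the orthogonal projection on $\cK_j$, and put $R_j=\|\wb-\Pi_j\wb\|^2$. Then $\err_j\ge R_j$.

\emph{Step 2: the conditional law of $R_j$.}
Fix $j$, and condition on $\mathcal H_j$ and $\Pi_j\wb$. This fixes the numbers
\[
c_a=R_a-R_j=\|(\Pi_j-\Pi_a)\wb\|^2,\qquad a\le j .
\]
As $\sigma_d>0$, the triple $(\wb,X,\by)$ has a Lebesgue density proportional to
\[
\exp\Big(-\frac{d\|\wb\|^2}2-\frac{\|X\|_F^2}2-\frac{\|\by-X\wb\|^2}{2\sigma_d^2}\Big).
\]
We have conditioned on finitely many linear measurements, each determined by the earlier ones. By Fubini's theorem, applied to one measurement at a time, the conditional law is this density restricted to the affine space of consistent triples and normalized.

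Let $\cA\subseteq\R^m$ be the span of the rows of $G_1,\dots,G_j$. Let $\mathcal U\subseteq\cA$ be the span of the requested vectors $\bu$, and let $\cA'=\cA\cap\mathcal U^\perp$. We integrate out $X$ and the unobserved part of $\by$, using $\R^m=\cA^\perp\oplus\mathcal U\oplus\cA'$.

The components of $X$ and $\by$ in $\cA^\perp$ are unconstrained and integrate to a constant. The component of $\by-X\wb$ in $\mathcal U$ is fixed, because $X^T\bu$ is known and lies in $\cK_j$ for $\bu\in\mathcal U$.

Let $X'$ and $\by'$ be the components in $\cA'$. The vector $\by'$ is known. The only constraints on $X'$ fix the vectors $G_lX'\bq_l$ for $l\le j$, and these involve only $X'\Pi_j$. Under the standard Gaussian law conditioned on these constraints, let $\mu$ and $V$ be the mean and covariance of $X'\Pi_j\wb$. The vector $X'(I-\Pi_j)\wb$ is an independent $\mathcal N(0,R_jI)$ vector. So the integral over $X'$ is proportional to the density at $\by'$ of $\mathcal N(\mu,\Sigma_{R_j})$, where
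\[
\Sigma_R=V+(\sigma_d^2+R)I\quad\text{on }\cA'.
\]

Put $d'=d-\dim\cK_j$. In polar coordinates on $\cK_j^\perp$, the conditional density of $\ln R_j$ at $x=\ln R$ is
\[
\pi(x)\propto\frac{R^{d'/2}e^{-dR/2}}{\sqrt{\det\Sigma_R}}\,
e^{-\frac12(\by'-\mu)^T\Sigma_R^{-1}(\by'-\mu)} .
\]
The last factor is nondecreasing in $R$. Hence
\begin{equation}\label{eq:slope}
(\ln\pi)'(x)\ge\tfrac12\big[d'-R\,(d+\tr\Sigma_R^{-1})\big].
\end{equation}

\emph{Step 3: the effect of the code.}
Fix $a\le j$. Let $\bh\in\cA'$ be a unit vector orthogonal to the rows of every $G_l$ with $l\le j$ and $a_l>a$. Consider the linear functional
\[
X'\mapsto\bh^TX'(\Pi_j-\Pi_a)\wb .
\]
It is orthogonal to every constraint: by the choice of $\bh$ if $a_l>a$, and by~\eqref{eq:causal} if $a_l\le a$. It is also orthogonal to $X'\mapsto\bh^TX'\Pi_a\wb$. It therefore adds an independent term of variance $c_a$ to $\bh^TX'\Pi_j\wb$, so $\bh^TV\bh\ge c_a$.

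Under either definition of $\cL_j$, these vectors $\bh$ are the unit vectors of a subspace of $\cA'$ of codimension at most
\[
s\,|\{l\in\cL_j:a_l>a\}|.
\]
By the Courant--Fischer theorem, at most this many eigenvalues of $V$ are smaller than $c_a$. Also, $\dim\cA'\le s|\cL_j|$.

List the numbers $c_{a_l}$, $l\in\cL_j$, by decreasing $a_l$, repeating each $s$ times. We have shown that the $i$th smallest eigenvalue of $V$ is at least the $i$th entry of this list. Thus
\begin{equation}\label{eq:trace}
d+\tr\Sigma_R^{-1}\le\Lambda(R):=d+\sum_{l\in\cL_j}\frac{s}{\sigma_d^2+R+c_{a_l}} .
\end{equation}

\emph{Step 4: concentration.}
Let $0<\eta<1$, and call $x$ bad if $e^x\Lambda(e^x)\le(1-\eta)d'$. The function $\Lambda$ is nonincreasing. So for bad $x$ and $x'\in[x,x+\eta/2]$,
\[
e^{x'}\Lambda(e^{x'})\le e^{\eta/2}(1-\eta)d'\le(1-\eta/2)d'.
\]
By~\eqref{eq:slope} and~\eqref{eq:trace}, $\pi(x+\eta/2)\ge e^{\eta^2d'/8}\pi(x)$. Integrating over the bad set shows that its probability is at most $e^{-\eta^2d'/8}$. Outside that set,
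\[
\frac{(1-\eta)d'}{R_j}\le d+\sum_{l\in\cL_j}\frac{s}{\sigma_d^2+R_{a_l}} .
\]

Take $\eta=d^{-1/4}$ and a union bound over $j\le N$. There are constants $\beta_d\ge1$ with $\beta_d\to1$ such that, with probability tending to one,
\[
\frac1{R_j}\le\beta_d\Big(1+\alpha\sum_{l\in\cL_j}\varphi(1/R_{a_l})\Big)\quad\text{for all }j\le N.
\]
Since $\varphi(\beta P)\le\beta\varphi(P)$ for $\beta\ge1$, induction gives $1/R_j\le\beta_d^{\,j+1}P_j$. \qed

\section{Proof of Lemma~\ref{lem:ach}}
Condition on the schedule. Put $Z_i=X_i/\sqrt d$ and $\tilde\bz_i=\bz_i/\sqrt d$. The operator norms $\|Z_i\|$ are bounded in probability, and the iterates are linear in $\by$. So we may replace $\sigma_d$ by $\sigma$. We write $\approx$ for equality up to a term that tends to zero in probability.

\emph{Step 1: an almost orthogonal family.}
We define families $\mathcal W_0$ in $\R^d$ and $\mathcal W_1,\dots,\mathcal W_n$ in $\R^s$, whose members are labelled by formal words. Start with $\wb\in\mathcal W_0$ and $\tilde\bz_i\in\mathcal W_i$. For $v\in\mathcal W_0$ and $u\in\mathcal W_i$, add
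\begin{align*}
C_iv&=Z_iv-\begin{cases}u'&\text{if $v$ is the word }D_iu',\\0&\text{otherwise,}\end{cases}\\
D_iu&=Z_i^Tu-\begin{cases}\alpha v'&\text{if $u$ is the word }C_iv',\\0&\text{otherwise,}\end{cases}
\end{align*}
to $\mathcal W_i$ and $\mathcal W_0$ respectively. We claim that distinct words in one family have inner product $\approx0$, and that
\[
\|C_iv\|^2\approx\alpha\|v\|^2,\qquad\|D_iu\|^2\approx\|u\|^2 .
\]

Generate the words in order of length and argue by induction. The Gram matrices of the words generated so far tend to positive diagonal matrices. Suppose that the next word is $C_iv$. So far, $Z_i$ has been applied to words other than $v$, and the projection of $v$ on their span is $\approx0$. Its transpose has been applied to a finite set $U$ of words. Gaussian conditioning gives
\[
Z_iv\approx\sum_{u\in U}\frac{\langle Z_i^Tu,v\rangle}{\|u\|^2}\,u+\frac{\|v\|}{\sqrt d}\,\nu,
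\]
where $\nu\sim\mathcal N(0,I_s)$ is independent of the earlier words.

For $u\in U$, the vector $Z_i^Tu$ equals $D_iu$, plus $\alpha v'$ if $u=C_iv'$. Here $v'\ne v$, because $C_iv$ has not yet been generated. So the coefficient of $u$ tends to $1$ if $v=D_iu$, and to $0$ otherwise. Hence $C_iv\approx\|v\|\nu/\sqrt d$, which proves the claim for this word. The case of $D_iu$ is symmetric. There, the coefficient $\langle Z_iv,u\rangle/\|v\|^2$ tends to $\alpha$ if $u=C_iv$ and to $0$ otherwise, and the new Gaussian vector has dimension $d$.

\emph{Step 2: an invariant.}
Extend $C_i$ and $D_i$ linearly to formal combinations of words. We show that at all times there are combinations $\zeta_i$ of words in $\mathcal W_i$, with coefficients that depend only on the schedule, such that
\[
\bg_i=Z_i^T\zeta_i,\qquad\bv_i=D_i\zeta_i+\lambda_i\wb,\qquad\|\zeta_i\|^2\approx\lambda_i .
\]
Initially $\zeta_i=0$. The invariant implies
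\[
\be:=\wb-\bw=\frac1P\Big(\wb-\sum_iD_i\zeta_i\Big).
\]
Therefore $\|\be\|^2\approx(1+\sum_i\lambda_i)/P^2=1/P$. Similarly $\|\bw\|^2\approx1-1/P$, so the projection is inactive with probability tending to one.

Consider a completed task on shard $i$ that was issued in state $(\be',P')$. The schedule is plain, so $\zeta_i$ has not changed since then. Hence $Z_i\be'=C_i\be'-\zeta_i/P'$. We also have $-\nabla_i(\bw')=Z_i^T(Z_i\be'+\sigma\tilde\bz_i)$. The new value of $\bg_i$ is therefore $Z_i^T\zeta_i^+$, where
\[
\zeta_i^+=\varphi(P')\,(C_i\be'+\sigma\tilde\bz_i).
\]
Its squared norm is $\approx\varphi(P')^2\alpha(1/P'+\sigma^2)=\alpha\varphi(P')$, which is the new $\lambda_i$. Finally, $Z_i^T\zeta_i^+=D_i\zeta_i^++\lambda_i\be'$. Adding $\lambda_i\bw'$ gives the required form of $\bv_i$. \qed

\section{From Schedules to Wall-Clock Time}\label{app:time}
Suppose that $F\le F_*$, where $F_*$ is a continuous distribution function on $[0,x_*)$ with a finite, nondecreasing hazard rate $h$. We allow $x_*=\infty$. Put $\Theta(x)=\int_0^xh=-\ln(1-F_*(x))$ for $x<x_*$, and $\Theta(x)=\infty$ otherwise.

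By quantile coupling, each response time $T$ is a function of a variable $T_*\le T$ with law $F_*$. Say that a job of load $\rho$, and each of its tasks, \emph{ripens} when the job has run for time $\rho T_*$. Only ripe jobs can finish. Let $(\mathcal F_t)$ be the filtration generated by the data, the private randomness, and the ripening events up to time $t$. The protocol is adapted to it.

A running, unripe job of age $x<x_*$ ripens with intensity $h(x/\rho)/\rho$. It carries $\rho$ tasks, so
\begin{equation}\label{eq:int}
\text{its tasks ripen at mean rate }h(x/\rho)\le h(x).
\end{equation}
Let $t_l$ be the time at which task $l$ is issued. By~\eqref{eq:int}, for every stopping time $\tau\le t$,
\begin{equation}\label{eq:count}
\E\big[\,|\{l\le J(t):t_l\ge\tau\}|\;\big|\,\mathcal F_\tau\big]\le n\Theta(t-\tau).
\end{equation}

Split $[0,t]$ into finitely many intervals shorter than $x_*$. In each interval, a worker finishes at most one job that began earlier. So~\eqref{eq:count} bounds $\E J(t)$ uniformly in $d$. Lemma~\ref{lem:conv} now gives, for every $\epsilon>0$,
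\begin{equation}\label{eq:time}
\Pr\big[\err(t)\ge(1-\epsilon)/P(t)\big]\to1\quad\text{as }d\to\infty.
\end{equation}
Likewise, Lemma~\ref{lem:ach} gives $\err(t)-1/P(t)\to0$ in probability for the schedules it covers, because $J(t)$ is finite and does not depend on $d$.

\begin{lemma}[Age bound]\label{lem:age}
In the setting above, let $H$ be a distribution function on $[0,\infty)$ with bounded density. Suppose that, for all $t$ and all stopping times $\tau\le t$,
\[
\E\big[\,|\{l\in\cL_{J(t)}:t_l\ge\tau\}|\;\big|\,\mathcal F_\tau\big]\le nH(t-\tau).
\]
Let $Q\ge0$ be continuous and satisfy
\begin{equation}\label{eq:super}
Q(t)\ge1+\delta\int_0^t\varphi(Q(t-x))\,dH(x),\qquad t\ge0.
\end{equation}
Then $\liminf_d\E\,\err(t)\ge1/Q(t)$, and for every $\xi>0$, $\limsup_d\Pr[\err(t)\le\xi/Q(t)]\le\xi$.
\end{lemma}

\begin{proof}
For $v\ge0$, let $\tau_v=\min\{t,\inf\{u:\varphi(P(u))>v\}\}$. We have $P_{a_l}\le P(t_l)$, so
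\[
\sum_{l\in\cL_{J(t)}}\varphi(P_{a_l})\le\int_0^\infty|\{l\in\cL_{J(t)}:t_l\ge\tau_v\}|\,dv .
\]
The expectation of the right side is at most
\[
n\,\E\!\int_0^\infty\! H(t-\tau_v)\,dv=n\int_0^t\E\,\varphi(P(t-x))\,dH(x).
\]
By Jensen's inequality, $M(t)=\E P(t)$ satisfies~\eqref{eq:super} with the inequality reversed.

If $\sigma>0$, then $M$ is bounded, and Gronwall's inequality for $(M-Q)_+$ gives $M\le Q$. If $\sigma=0$, keep the schedule and evaluate~\eqref{eq:P} with a parameter $\sigma'>0$. Condition~\eqref{eq:super} still holds for $\sigma'$. Letting $\sigma'\downarrow0$ gives $M\le Q$ by monotone convergence. The conclusions follow from~\eqref{eq:time} by the inequalities of Jensen and Markov.
\end{proof}

Since $|\cL_j|\le n$, by~\eqref{eq:count} the hypothesis on $H$ always holds with $H=\min\{1,\Theta\}$.

We will use one explicit choice of $Q$. Let $\sigma=0$, $\delta>1$ and $c>0$. If $H$ is supported on $[0,\ell]$ and $\delta\int e^{-cx}dH(x)\le1$, then
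\begin{equation}\label{eq:Qexp}
Q(t)=(e^{c(t+\ell)}-1)/\gamma
\end{equation}
satisfies~\eqref{eq:super}. Indeed, $Q\ge0$ on $[-\ell,\infty)$, so extending the integral to all of $[0,\ell]$ can only increase it. The right side of~\eqref{eq:super} is then at most $1+(e^{c(t+\ell)}-\delta)/\gamma=Q(t)$.

\section{Proof of Theorem~\ref{thm:exp}}
\emph{Lower bounds.} Take $F_*=F$, so that $h=1$. The function $Q_c$ satisfies~\eqref{eq:super} with equality for $H(x)=\min\{1,x\}$.

In an uncoded protocol, each worker contributes at most one task to $\cL_j$. A worker finishes jobs with intensity at most $1$, so it finishes one in $(\tau,t]$ with conditional probability at most $1-e^{-(t-\tau)}$. We may thus take $H(x)=1-e^{-x}$, for which~\eqref{eq:super} with equality is the integral form of~\eqref{eq:Qu}. Lemma~\ref{lem:age} gives both bounds.

\emph{Fastest-$1$.} Completions form a Poisson process of rate $n$. Each one resets a uniformly random $\lambda_i$ to $\alpha\varphi(P)$. The drift of $P(t)$ is therefore
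\[
\sum_i(\alpha\varphi(P)-\lambda_i)=1-P+\delta\varphi(P).
\]
The jumps lie in $[0,\alpha P]$. So $P(t)\le(1+\alpha)^{J(t)}$ and $\E P(t)^2\le e^{(2\delta+\delta^2)t}$. The martingale part of $P(t)$ then has variance at most $n\alpha^2\int_0^t\E P(u)^2du=O(1/n)$. The drift is Lipschitz, so the inequalities of Doob and Gronwall give $P(t)\to Q_u(t)$ in probability.

\emph{Cyclic replication.} Here $a_l=l-1$, and
\[
P_j=1+\frac\delta n\sum_{l=(j-n)_+}^{j-1}\varphi(P_l).
\]
The function $Q_c$ is locally Lipschitz, so the values $Q_c(j/n)$ satisfy this recursion up to $O(1/n)$ on bounded intervals. By the discrete Gronwall inequality, $P_j-Q_c(j/n)=O(1/n)$ there. Since $J(t)/n\to t$ in probability, $P(t)\to Q_c(t)$. Lemma~\ref{lem:ach} completes both cases. \qed

\section{Proof of Theorem~\ref{thm:order}}
Consider a round that starts at precision $P$. It adds $\alpha\varphi(P)-\lambda_i\in[0,\alpha P]$ for each $i$ in a uniformly random set of $k$ workers. The new precision has conditional mean $S_{k/n}(P)$ and conditional variance at most $n\alpha^2P^2$. Over $L$ rounds we have $P\le(1+\delta)^L$, so this variance is $O(1/n)$. The final precision thus converges in probability to $(S_{p_L}\circ\dots\circ S_{p_1})(1)$. Lemmas~\ref{lem:conv} and~\ref{lem:ach} give the first assertion.

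Let $f(P)=1-P+\delta\varphi(P)$. It is concave, and $f(1)>0$. Let $P_\infty\in(1,\infty]$ be its zero, or $\infty$ if it has none. Each $S_p$ is strictly increasing and maps $[1,P_\infty)$ into itself. For $p<q$ and $P\in[1,P_\infty)$, put $v=f(P)>0$. Then
\begin{multline*}
S_q(S_p(P))-S_p(S_q(P))\\
=pq\Big[\frac{f(P+pv)-f(P)}p-\frac{f(P+qv)-f(P)}q\Big].
\end{multline*}
This is nonnegative by concavity. It is positive if $\sigma>0$, since $f$ is then strictly concave. Sorting by adjacent swaps proves the second assertion. \qed

\section{Proof of Theorem~\ref{thm:main}}
\emph{The constant $\kappa$.} The left side of~\eqref{eq:kappa} is continuous and strictly decreasing in $\kappa$. It equals
\begin{equation}\label{eq:kappa2}
\delta^{1-\kappa}\Big(1-\frac{\ln\delta}\gamma\Big)+\frac{\delta-\delta^{1-\kappa}}{\kappa\gamma}.
\end{equation}
We have $0<1-(\ln\delta)/\gamma<\gamma/2$. So~\eqref{eq:kappa2} exceeds $1$ at $\kappa=1$, and at $\kappa=2$ it is less than $\gamma/(2\delta)+(\delta+1)/(2\delta)=1$. For fixed $\kappa>1$, it tends to $1/\kappa<1$ as $\delta\to\infty$. This proves the assertions about $\kappa$.

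\emph{Part (a).} Choose $\tau$ and $0<p<F(\tau)$ with $\ln(1+\gamma p)\ge c\tau$. Whp, each of the first $L=\lfloor t/\tau\rfloor$ rounds lasts at most $\tau$. We have $S_p(P)\ge(1+\gamma p)P$. By the proof of Theorem~\ref{thm:order}, the precision after these rounds converges to a value that is at least $(1+\gamma p)^L>e^{ct}/\delta$. Lemma~\ref{lem:ach} gives $\err(t)\le\delta e^{-ct}$ whp.

\emph{The extremal distribution.} By~\eqref{eq:r},
\[
F(x)\le F_*(x)=\frac{e^{rx}-1}\gamma\quad\text{for }0\le x<x_*=\frac{\ln\delta}r .
\]
The hazard rate of $F_*$ is $h(x)=re^{rx}/(\delta-e^{rx})$. It is increasing, and $h(0)=r/\gamma$. We apply Appendix~\ref{app:time} with this $F_*$ in parts (b) and (c).

\emph{Part (b).} Put
\[
c=\kappa r,\qquad\theta=\delta^{-\kappa},\qquad\psi(x)=(e^{-cx}-\theta)_+ .
\]
The function $\psi$ vanishes on $[x_*,\infty)$. Let $I=h(0)\int_0^\infty\psi$. By~\eqref{eq:kappa2}, the definition of $\kappa$ says that $\delta(\theta+I)=1$.

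The key inequality is
\begin{equation}\label{eq:key}
h(x)\,\psi(x'+x)\le h(0)\,\psi(x')
\end{equation}
for $x,x'\ge0$ with $x+x'<x_*$. To prove it, set $u=e^{rx}$ and $z=\delta e^{-rx'}$, so that $1\le u<z\le\delta$. Then~\eqref{eq:key} is equivalent to
\[
z^\kappa u^{1-\kappa}-u\le(z^\kappa-1)\,\frac{\delta-u}{\delta-1}.
\]
The left side is convex in $u$. It equals $z^\kappa-1$ at $u=1$ and vanishes at $u=z$. So it is at most $(z^\kappa-1)(z-u)/(z-1)$. The ratio $(z-u)/(z-1)$ is nondecreasing in $z$, and $z\le\delta$. This proves~\eqref{eq:key}.

Fix a time $v$. Give a task issued at time $t'\le v$ the weight $\psi(v-t')$, and let $Y(v)$ be the total weight of the tasks that ripen by time $v$. Consider a running job of age $x$ at time $u\le v$. Its tasks have weight $\psi(v-u+x)$, which is zero unless $v-u+x<x_*$. By~\eqref{eq:int} and~\eqref{eq:key}, this job adds weight at mean rate at most $h(0)\psi(v-u)$.

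The compensator of the accumulated weight is therefore at most $nI$, whatever the policy. The jumps are at most the largest load $\rho_{\max}=o(n)$, so the martingale part has variance at most $\rho_{\max}nI=o(n^2)$, uniformly in $d$. Fix $t$ and $\eta>0$. By Chebyshev's inequality, whp
\begin{equation}\label{eq:grid}
\delta\theta+\alpha Y(v)\le1+\eta\quad\text{for all }v\in\eta\mathbb Z\cap[0,t+\eta].
\end{equation}

Put $B=2/\gamma$ and $A=B/\theta$. Choose $\eta$ so small that $Ae^{ct}((1+\eta)e^{c\eta}-1)\le1$. Let $u_j$ be the time of the $j$th completion, with $u_0=0$. We show by induction that, on the event~\eqref{eq:grid},
\[
P_j\le Ae^{cu_j}-B\quad\text{whenever }u_j\le t .
\]
For $j=0$, this holds because $A-B=2(\delta^\kappa-1)/\gamma\ge2$. For $j\ge1$, take a grid point $v\in[u_j,u_j+\eta]$. Each $l\in\cL_j$ has $u_{a_l}\le t_l$, so
\[
P_{a_l}\le Ae^{ct_l}-B\le(A\theta e^{cv}-B)+Ae^{cv}\psi(v-t_l).
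\]
The term in parentheses is nonnegative. The set $\cL_j$ has at most $n$ tasks, all of which are ripe by time $v$. Hence
\begin{align*}
P_j&\le1-\delta B+Ae^{cv}\big(\delta\theta+\alpha Y(v)\big)\\
&\le1-\delta B+(1+\eta)e^{c\eta}Ae^{cu_j}\\
&\le2-\delta B+Ae^{cu_j}=Ae^{cu_j}-B .
\end{align*}
So $P(t)\le2\delta^2e^{ct}/\gamma$ whp, and~\eqref{eq:time} with $\epsilon=1/3$ gives (b).

\emph{Part (c).} Take $H=\min\{1,\Theta\}$, which is supported in $[0,x_*]$. Put $\chi(u)=(1+\gamma u)^{-2}$ and $\omega(u)=\frac e2(1-e^{-u})$. Substituting $u=\Theta(x)$, and then using Bernoulli's inequality with exponent $e/2$, we get
\begin{align*}
\int\exp(-erx)\,dH(x)&=\int_0^1\big(1+\gamma(1-e^{-u})\big)^{-e}du\\
&\le\int_0^1\chi(\omega(u))\,du .
\end{align*}
The function $\omega(u)-u$ is concave, vanishes at $0$, and has integral zero on $[0,1]$. So it is nonnegative up to some $u_0$ and nonpositive afterwards. Since $\chi$ is convex and $\omega$ is increasing,
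\begin{align*}
\chi(u)-\chi(\omega(u))&\ge\chi'(\omega(u))\,(u-\omega(u))\\
&\ge\chi'(\omega(u_0))\,(u-\omega(u)).
\end{align*}
The last expression integrates to zero, so $\int_0^1\chi(\omega(u))\,du\le\int_0^1\chi(u)\,du=1/\delta$. Now apply Lemma~\ref{lem:age} with~\eqref{eq:Qexp}, taking $c=er$ and $\ell=x_*$. As $Q(t)\le\delta^e\exp(ert)/\gamma$, this gives (c).

\emph{Part (d).} Rescale time so that $F(\tau)=1-e^{-\tau}$. Then $\ln(1+\gamma F(\tau))\le\gamma\tau$, and the ratio of the two sides tends to $1$ as $\tau\to0$. So $r=\gamma$. Lemma~\ref{lem:age} with $H(x)=1-e^{-x}$ and $Q_u(t)=(\delta e^{\gamma t}-1)/\gamma$ shows that no uncoded protocol achieves a higher rate.

Let $r_c$ be the positive root of~\eqref{eq:rc}, that is, of $\delta\int_0^1e^{-r_cx}dx=1$. Lemma~\ref{lem:age} with $H(x)=\min\{1,x\}$ and~\eqref{eq:Qexp} shows that no protocol achieves a rate above $r_c$.

Next, $Q_c(t)>e^{r_c(t-1)}$ for all $t$. This is clear on $[0,1]$. At a first time $t>1$ of equality, \eqref{eq:Qc} would give $Q_c(t)\ge1+e^{r_c(t-1)}$, a contradiction. By Theorem~\ref{thm:exp}, cyclic replication achieves rate $r_c$, and it does so with load $1$.

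Finally, $r_c\to0$ as $\delta\downarrow1$, and
\[
\delta=\frac{r_c}{1-e^{-r_c}}=1+\frac{r_c}2+O(r_c^2).
\]
Hence $r_c/r=r_c/(\delta-1)\to2$. \qed

\begin{thebibliography}{99}
\bibitem{KH} S.~Kas Hanna, R.~Bitar, P.~Parag, V.~Dasari, and S.~El Rouayheb, ``Adaptive distributed stochastic gradient descent for minimizing delay in the presence of stragglers,'' in \emph{ICASSP}, 2020. arXiv:2002.11005.
\bibitem{Chen} J.~Chen, X.~Pan, R.~Monga, S.~Bengio, and R.~Jozefowicz, ``Revisiting distributed synchronous SGD,'' arXiv:1604.00981, 2016.
\bibitem{Dutta} S.~Dutta, G.~Joshi, S.~Ghosh, P.~Dube, and P.~Nagpurkar, ``Slow and stale gradients can win the race: Error-runtime trade-offs in distributed SGD,'' in \emph{AISTATS}, 2018.
\bibitem{Tandon} R.~Tandon, Q.~Lei, A.~G. Dimakis, and N.~Karampatziakis, ``Gradient coding: Avoiding stragglers in distributed learning,'' in \emph{ICML}, 2017.
\bibitem{Lee} K.~Lee, M.~Lam, R.~Pedarsani, D.~Papailiopoulos, and K.~Ramchandran, ``Speeding up distributed machine learning using codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~3, 2018.
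\bibitem{Karakus} C.~Karakus, Y.~Sun, S.~Diggavi, and W.~Yin, ``Straggler mitigation in distributed optimization through data encoding,'' in \emph{NeurIPS}, 2017.
\bibitem{TR} A.~Tyurin and P.~Richt\'arik, ``Optimal time complexities of parallel stochastic optimization methods under a fixed computation model,'' arXiv:2305.12387, 2023.
\bibitem{Tyurin} A.~Tyurin, ``Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics,'' arXiv:2408.04929, 2024.
\bibitem{BT} G.~Begunov and A.~Tyurin, ``Do we need asynchronous SGD? On the near-optimality of synchronous methods,'' arXiv:2602.03802, 2026.
\bibitem{PS} F.~Pedregosa and D.~Scieur, ``Acceleration through spectral density estimation,'' in \emph{ICML}, 2020.
\bibitem{CMW} M.~Celentano, A.~Montanari, and Y.~Wu, ``The estimation error of general first order methods,'' in \emph{COLT}, 2020. arXiv:2002.12903.
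\bibitem{MW} A.~Montanari and Y.~Wu, ``Statistically optimal first order algorithms: A proof via orthogonalization,'' arXiv:2201.05101, 2022.
\bibitem{CO} B.~\c{C}akmak and M.~Opper, ``Analysis of random sequential message passing algorithms for approximate inference,'' with Y.~M. Lu, \emph{J. Stat. Mech.}, 2022.
\bibitem{RNR} R.~Rossetti, B.~Nazer, and G.~Reeves, ``Linear operator approximate message passing (OpAMP),'' arXiv:2405.08225, 2024.
\bibitem{Bolt} E.~Bolthausen, ``An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model,'' \emph{Commun. Math. Phys.}, vol.~325, 2014.
\bibitem{BM} M.~Bayati and A.~Montanari, ``The dynamics of message passing on dense graphs, with applications to compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~2, 2011.
\end{thebibliography}

\end{document}
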